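\documentclass[letterpaper,10pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\SetKwInput{KwInput}{Input}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\Tg}{T_\gamma}

\title{Online Pricing against Strategic Buyers with General Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing regret guarantees for posting prices to a strategic buyer assume that the buyer's discount function decays at least geometrically. Amin, Rostamizadeh and Syed (2013) left polynomial discounting open. In this paper, we settle that case for a buyer with a fixed valuation. We first read a discount function $\gamma$ as the survival function of a random lifetime, and show that regret is governed by the \emph{duration} $D=\sum_{t\le T}t\gamma(t)/\sum_{t\le T}\gamma(t)$. Every seller has regret $\Omega(D+\log\log T)$. We then design a deterministic algorithm that matches this bound for polynomial discounting, and has regret $O(D+\log T)$ whenever $\gamma$ never drops by more than half in one round. For $\gamma(t)=t^{-p}$, the minimax regret has order $T$, $T/\log T$, $T^{2-p}$, $\log T$ and $\log\log T$ when $p<1$, $p=1$, $1<p<2$, $p=2$ and $p>2$ respectively. Finally, for both fixed and i.i.d.\ valuations, we show that a positive non-increasing discount function admits sub-linear regret if and only if $T\gamma(T)=o(\sum_{t\le T}\gamma(t))$.
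\end{abstract}

\section{Introduction}
We consider the problem of \emph{learning to price against a strategic buyer}~\cite{ARS13}. A seller offers a good to the same buyer in each of $T$ rounds, and tries to learn what he is willing to pay. The buyer knows the seller's algorithm, and may turn down a profitable offer to obtain lower prices later. Learning is impossible against a fully patient buyer, so the model assumes that he weights his surplus in round $t$ by a discount $\gamma(t)$.

Amin, Rostamizadeh and Syed~\cite{ARS13} proved a regret lower bound of $\Tg/12$ for every non-increasing discount function, where $\Tg=\sum_{t\le T}\gamma(t)$. They gave no-regret algorithms for geometric discounting, and named polynomial discounting as a direction for future work. Later papers improved the geometric case considerably~\cite{MM14,Dru17a,Dru17b}. Slower decay arises as soon as the buyer is unsure of the rate at which his opportunities disappear~\cite{Soz98}. Yet, to our knowledge, the minimax regret was not known for any polynomially decaying discount, and it was not known which discount functions permit learning at all.

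In this paper, we approach these questions through the idea of Mandal et al.~\cite{MRGSM23} that general discounting and an uncertain horizon describe the same objective. We treat the buyer as an undiscounted agent with a random lifetime $H$, where $\Pr(H\ge t)=\gamma(t)$. In this language, the known lower bound measures patience by $\Tg=\E[H]$. We show that the relevant measure is $\E[H^2]/\E[H]=2D-1$. The two have the same order under geometric discounting, but can be far apart under heavy tails.

\textbf{Our Contributions}: Our results are the following.
\begin{itemize}
\item We first prove that, for every discount function, every randomized seller has regret at least $(2D-1)/4$, and also at least $\Omega(\log\log T)$. Since $2D-1\ge\Tg$, this strengthens the bound of~\cite{ARS13} for every $\gamma$.
\item Next we design a deterministic algorithm with regret at most $4D+\log_2T+9$ whenever $\gamma(t+1)\ge\gamma(t)/2$ for all $t$. We show that neither this condition nor the logarithmic term can simply be dropped.
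\item We instantiate our bounds for polynomial discounting, and obtain the minimax rate for every exponent (Table~\ref{tab:rates}). For the hyperbolic discount $\gamma(t)=1/t$, the minimax regret is $(1+o(1))T/\ln T$.
\item Finally, we characterize the discount functions that admit sub-linear regret. This result needs no regularity condition, and also covers the i.i.d.\ valuations of~\cite{ARS13}.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
 & $0<p<1$ & $p=1$ & $1<p<2$ & $p=2$ & $p>2$\\\hline
Lower bound of~\cite{ARS13} & $T^{1-p}$ & $\log T$ & $1$ & $1$ & $1$\\
Minimax regret (this paper) & $T$ & $T/\log T$ & $T^{2-p}$ & $\log T$ & $\log\log T$
\end{tabular}
\caption{Order of the regret for $\gamma(t)=t^{-p}$ and a fixed valuation.}\label{tab:rates}
\end{table}

The usual way to deter manipulation is delay. To make a lie of size $\delta$ in round $t$ unprofitable, the seller waits until the remaining discount weight is below $\delta\gamma(t)$ before reacting. For a fixed geometric discount this takes $O(\log(1/\delta))$ rounds. For $t^{-p}$ with $p>1$ it takes until round about $(t^p/\delta)^{1/(p-1)}$, which is polynomial in $T$ when $\delta=1/T$. Our algorithm does not wait. It makes the buyer's discounted bill essentially a function of the discounted quantity he buys, so that he gains nothing by manipulating the timing of his purchases.

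\subsection{Related Work}
\textbf{Pricing against Strategic Buyers}: For a truthful buyer with a fixed valuation, the minimax regret is $\Theta(\log\log T)$~\cite{KL03}. For a strategic buyer with geometric discounting, Mohri and Mu\~noz Medina~\cite{MM14} came within a logarithmic factor of the lower bound, and Drutsa~\cite{Dru17a} obtained $O(\log\log T)$ for each fixed discount rate. The closest earlier upper bound is~\cite{Dru17b}, which extends this to geometrically concave discounts. That class excludes polynomial discounts. Haghtalab et al.~\cite{HLNW22} develop the delay technique for general principal--agent problems. Vanunts and Drutsa~\cite{VD18} study a Bayesian version of our problem and, as we do, index the buyer's strategies by discounted quantity.

\textbf{General Discounting}: Mandal et al.~\cite{MRGSM23} convert uncertain episode lengths into general discounting in order to learn in MDPs. We apply the conversion in the opposite direction, and to the learner's opponent. We need it only for the value of a fixed strategy. We also follow them in choosing an effective horizon from the tail sums of $\gamma$. The quantity $D$ is known in finance as the Macaulay duration~\cite{Mac38}.

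\textbf{Other Related Work}: Screening by a tariff on quantity, and convexity of the buyer's utility, are classical~\cite{MR78,Mye81}. Path-independent prices underlie cost-function market makers~\cite{ACV13}. Buyers who can misreport and then withdraw appear in~\cite{KS15}. Our greedy choice of rejected rounds follows the expansions of Kakeya~\cite{Kak14} and Sylvester~\cite{Syl80}. The $\log\log T$ lower bound of~\cite{KL03} is commonly quoted for strategic buyers. Since such buyers can be induced to send signals that truthful ones would not, we prove it directly, adapting the idea of~\cite{KL03} in the last step.

\section{Model}
A discount function satisfies $1=\gamma(1)\ge\gamma(2)\ge\dots\ge\gamma(T)>0$, where $T\ge2$. The seller knows $\gamma$ and $T$, and commits to a possibly randomized algorithm. The buyer has a private valuation $v\in[0,1]$. He knows the algorithm, but not its random seed. In each round $t\in[T]$, they interact as follows.
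\begin{itemize}
\item The seller posts a price $p_t\in[0,1]$, which depends on her seed and on the buyer's past decisions.
\item The buyer accepts ($a_t=1$) or rejects ($a_t=0$).
\end{itemize}
A strategy of the buyer is a measurable map from observed histories to decisions. It is a \emph{best response} for $v$ if it maximizes the utility $\E[\sum_t\gamma(t)a_t(v-p_t)]$. One exists by backward induction.

\begin{definition}
The regret of an algorithm against a valuation $v$ and a best response for $v$ is
\[
\reg(v)=Tv-\E\Big[\sum_{t=1}^Ta_tp_t\Big].
\]
The minimax regret $\reg^\star(T)$ is the infimum over algorithms of the supremum of $\reg(v)$ over valuations and best responses.
\end{definition}
Tie-breaking plays no role in our results. The upper bounds hold for every best response, and the lower bounds hold even if the seller chooses among them. We write $x_+=\max\{x,0\}$.

\subsection{An Equivalent Model of Uncertain Lifetimes}
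Let $H\in[T]$ be independent of everything else, with $\Pr(H\ge t)=\gamma(t)$. The buyer's utility equals $\E[\sum_{t\le H}a_t(v-p_t)]$. So he behaves as an undiscounted buyer who expects to leave, without warning, after round $H$. Define
\[
\Gamma(t)=\sum_{s=t}^T\gamma(s),\qquad \Tg=\Gamma(1)=\E[H],\qquad D=\frac1{\Tg}\sum_{t=1}^Tt\gamma(t),
\]
with $\Gamma(T+1)=0$. Then $D\ge1$, and for every $N\in[T]$,
\begin{equation}\label{eq:moments}
\sum_{t=1}^T\Gamma(t)=\Tg D,\qquad \E[H^2]=\sum_{t=1}^T(2t-1)\gamma(t)=\Tg(2D-1),\qquad \Gamma(N+1)\le\frac{\Tg D}{N+1}.
\end{equation}
We also use the life expectancy of a buyer who has reached round $t$,
\[
L(t)=\E[H\mid H\ge t]=\sum_{r=1}^T\min\Big\{1,\frac{\gamma(r)}{\gamma(t)}\Big\}\in[t,T].
\]
Our first lemma expresses the seller's undiscounted regret through the buyer's continuation utilities. Let $c_1=1$ and $c_t=1/\gamma(t)-1/\gamma(t-1)\ge0$ for $t\ge2$.

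\begin{lemma}\label{lem:decomp}
Fix $v$ and a best response. Let $n$ be its expected number of rejections, and let $U_t=\E[\sum_{s\ge t}\gamma(s)a_s(v-p_s)]$. Then $U_t\ge0$ for all $t$, and
\[
\reg(v)=vn+\sum_{t=1}^Tc_tU_t.
\]
\end{lemma}
All proofs are in the appendix.

\section{Algorithm: Pricing under General Discounting}
For a set of rounds $S\subseteq[T]$, let $w(S)=\sum_{t\in S}\gamma(t)$ and $q(S)=\Tg-w(S)$. A buyer who rejects exactly the rounds in $S$ buys $q(S)$ goods during his lifetime, in expectation. Our algorithm sells this quantity according to a convex tariff. It takes a distribution $\mu$ over subsets of $[T]$, and uses
\[
\Phi(x)=\E_{S\sim\mu}\big[(x-q(S))_+\big].
\]
The distribution only serves to define $\Phi$. The algorithm itself is deterministic.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwInput{Discount function $\gamma$, distribution $\mu$ over subsets of $[T]$.}
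Set $\varepsilon=1/T$, $\rho=\gamma(T)/T^2$ and $Z_0=0$.\\
\For{$t=1,\ldots,T$}{
Post $\displaystyle p_t=\varepsilon+(1-\varepsilon)\,\frac{\Phi(Z_{t-1}+\gamma(t))-\Phi(Z_{t-1})-\rho}{\gamma(t)}$.\\
Observe $a_t$ and set $Z_t=Z_{t-1}+\gamma(t)a_t$.
}
\caption{Lifetime Tariff}\label{alg:tariff}
\end{algorithm}

\paragraph{Description of the Pricing Algorithm}: Apart from the small terms $\varepsilon$ and $\rho$, the price is the marginal tariff of the next purchase. Discounted payments therefore telescope to $\Phi(Z_T)$, and the buyer aims for the quantity at which the slope of $\Phi$ crosses $v$. He can reach it by rejecting a few early rounds or many late ones. The rebate $\rho$ on each purchase makes him prefer few rejections. Prices then rise towards $v$ as his remaining discount weight runs out.

We place the kinks of $\Phi$ only at quantities that can be reached with few rejections. In our applications, $\mu$ is uniform over $T$ greedily chosen sets whose weights are nearly evenly spread over an interval $[0,B]$. The algorithm then runs in time polynomial in $T$, and its marginal tariff at quantity $x$ is approximately $(1-(\Tg-x)/B)_+$.

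\section{Analysis}
We begin with a generic upper bound that holds for any discount function. Let
\[
Q_\mu(\lambda)=\sup_{z\in\R}\ \Pr_{S\sim\mu}\big(z\le w(S)\le z+\lambda\big).
\]

\begin{theorem}\label{thm:upper}
Suppose every set in the support of $\mu$ has at most $m\le T$ elements. For every $v$ and every best response, Algorithm~\ref{alg:tariff} satisfies
\[
\reg(v)\le m+2+\sum_{t=1}^TQ_\mu\big(\Gamma(t)+\gamma(T)\big).
\]
\end{theorem}

The next two theorems apply to every discount function and every randomized algorithm.

\begin{theorem}\label{thm:duration}
For every algorithm and every $\eta\in(0,1)$, there is a valuation $v\in[\eta,1]$ all of whose best responses satisfy
\[
\reg(v)\ge\min_{n\ge0}\Big\{\eta n+(1-\eta)\frac{\E[(H-n)_+^2]}{2\,\E[H]}\Big\}.
\]
In particular, $\reg^\star(T)\ge\E[H^2]/(4\,\E[H])=(2D-1)/4$.
\end{theorem}

\begin{theorem}\label{thm:loglog}
$\reg^\star(T)\ge\frac1{52}\log_2\log_2T$.
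\end{theorem}

We now instantiate these bounds by choosing $\mu$.

\begin{corollary}\label{cor:general}
If $\gamma(t+1)\ge\gamma(t)/2$ for all $t<T$, then
\[
D/4\le\reg^\star(T)\le4D+\log_2T+9.
\]
\end{corollary}

\begin{corollary}\label{cor:heavy}
If $t^\kappa\gamma(t)$ is non-decreasing for some $\kappa\ge1$, then $\reg^\star(T)=\Theta(D+\log_2\log_2T)$, with constants that depend only on $\kappa$.
\end{corollary}

Corollary~\ref{cor:heavy} covers the generalized hyperbolic discounts of~\cite{LP92}. Setting $k=1$ below gives $\gamma(t)=t^{-p}$.

\begin{corollary}\label{cor:poly}
Fix $k,p>0$ and let $\gamma(t)=(1+k(t-1))^{-p}$. As $T\to\infty$,
\[
\reg^\star(T)=\begin{cases}
\Theta(T)&\text{if }p<1,\\
\Theta(T/\log T)&\text{if }p=1,\\
\Theta(T^{2-p})&\text{if }1<p<2,\\
\Theta(\log T)&\text{if }p=2,\\
\Theta(\log\log T)&\text{if }p>2.
\end{cases}
\]
If moreover $1\le p\le2$ and $(1+k)^p\le2$, then $\reg^\star(T)=(1+o(1))D$. In particular, $\reg^\star(T)=(1+o(1))T/\ln T$ for $\gamma(t)=1/t$.
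\end{corollary}

Thus a summable discount can force polynomial regret, and a non-summable one can allow sub-linear regret. The following examples show that Corollary~\ref{cor:general} needs both its logarithmic term and some restriction on sudden drops.

\begin{proposition}\label{prop:examples}
Let $T$ be sufficiently large.
\begin{enumerate}
\item[(a)] The function $\gamma(t)=\max\{2^{1-t},T^{-2}\}$ satisfies the condition of Corollary~\ref{cor:general} and has $D\le5$, but $\reg^\star(T)\ge\frac1{100}\log_2T$.
\item[(b)] If $\gamma(t)=T^{-2}$ for all $t\ge2$, then $D\le2$, but $\reg^\star(T)\ge T/400$.
\end{enumerate}
\end{proposition}

\paragraph{Proof Sketch of Theorem~\ref{thm:duration}}: The second moment of $H$ appears because the buyer can combine two deviations.
\begin{itemize}
\item His optimal utility is convex in $v$, with slopes in $[0,\E[H]]$. So there is a valuation $v$ at which its curvature is $O(\E[H])$.
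\item A slightly lower type can imitate $v$ \emph{and then quit} before round $t$. To deter this, the seller must leave type $v$ a continuation utility of order at least $X_t^2/\E[H]$, where $X_t$ is the discounted quantity he has yet to buy.
\item Lemma~\ref{lem:decomp} adds up these rents. The sum is the second moment of the quantity bought up to round $H$, divided by $\E[H]$.
\end{itemize}

\section{Learnability with Random Valuations}
We now consider the more general model of~\cite{ARS13}. Valuations $v_1,v_2,\ldots$ are drawn independently from a distribution on $[0,1]$ that only the buyer knows. He observes $v_t$ in round $t$, and maximizes $\E[\sum_t\gamma(t)a_t(v_t-p_t)]$. Regret is measured against the best fixed price, so the benchmark is $T\sup_zz\Pr(v_1\ge z)$. A fixed valuation is a special case, and all our lower bounds carry over.

\begin{theorem}\label{thm:learnable}
Let $1=\gamma(1)\ge\gamma(2)\ge\cdots$ be an infinite positive sequence. The following are equivalent.
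\begin{enumerate}
\item[(i)] $T\gamma(T)/\sum_{t\le T}\gamma(t)\to0$ as $T\to\infty$.
\item[(ii)] The minimax regret with a fixed valuation is $o(T)$.
\item[(iii)] The minimax regret with i.i.d.\ valuations is $o(T)$.
\end{enumerate}
\end{theorem}

Under condition (i), any fixed initial fraction of the rounds carries almost all of the buyer's discount weight. The seller explores with random prices in those rounds, as in the phased algorithm of~\cite{ARS13}. She weights each observation by no more than its discount, so that the buyer cannot distort her estimate cheaply.

\section{Conclusion}
We have determined the minimax regret of posted pricing against a polynomially discounting buyer with a fixed valuation, and identified the discount functions under which learning is possible. For i.i.d.\ valuations we have established the threshold for learnability, but not the optimal rates. Our algorithms also rely on knowing $\gamma$, and on the buyer best-responding exactly. It would be interesting to find the cost of relaxing either assumption.

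\appendix

\section{Proof of Lemma~\ref{lem:decomp}}
\begin{proof}
The buyer can follow his strategy before round $t$ and reject from then on. This changes his utility by $-U_t$, so $U_t\ge0$. With $U_{T+1}=0$, summation by parts gives
\[
\reg(v)=vn+\sum_t\E[a_t(v-p_t)]=vn+\sum_t\frac{U_t-U_{t+1}}{\gamma(t)}=vn+\sum_tc_tU_t.\qedhere
\]
\end{proof}

\section{Proofs of the Lower Bounds}
\subsection{Proof of Theorem~\ref{thm:duration}}
\begin{proof}
For every real $u$, let $U(u)$ be the supremum of $\E[\sum_t\gamma(t)a_t(u-p_t)]$ over strategies. It is a supremum of affine functions with slopes in $[0,\Tg]$. Hence $U$ is convex, non-decreasing and $\Tg$-Lipschitz.

Let $C=\Tg/(1-\eta)$, and let $v$ maximize $U(u)-\frac C2(u-\eta)^2$ over $\R$. Then for all $u$,
\begin{equation}\label{eq:parabola}
U(u)\le U(v)+C(v-\eta)(u-v)+\tfrac C2(u-v)^2.
\end{equation}
Letting $u\to v$ from both sides shows that $C(v-\eta)$ is the only subgradient of $U$ at $v$. It lies in $[0,\Tg]$, so $v\in[\eta,1]$.

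Fix any best response for $v$, and define $n$ and $U_t$ as in Lemma~\ref{lem:decomp}. Let $x_t=\E[a_t]$ and $X_t=\sum_{s\ge t}\gamma(s)x_s$. This strategy gives type $u$ the utility $U(v)+(u-v)X_1$. So $X_1$ is a subgradient at $v$, and $X_1=C(v-\eta)$.

Type $v-\delta$ can follow this strategy before round $t$ and reject from then on. Therefore
\[
U(v-\delta)\ge U(v)-U_t-\delta(X_1-X_t).
\]
Together with~\eqref{eq:parabola}, this gives $U_t\ge\delta X_t-C\delta^2/2$. Choosing $\delta=X_t/C$ yields $U_t\ge X_t^2/(2C)$. Summing by parts, with $X_{T+1}=0$,
\[
\sum_tc_tX_t^2=\sum_t\frac{X_t^2-X_{t+1}^2}{\gamma(t)}=\sum_tx_t(X_t+X_{t+1})=\sum_{s,t}x_sx_t\,\gamma(\max\{s,t\})=\E\Big[\Big(\sum_{t\le H}x_t\Big)^2\Big].
\]
Since $\sum_{t\le T}(1-x_t)=n$, we have $\sum_{t\le H}x_t\ge(H-n)_+$. Lemma~\ref{lem:decomp} now gives
\[
\reg(v)\ge\eta n+\frac{\E[(H-n)_+^2]}{2C},
\]
which is the first claim. For the second, take $\eta=1/2$ and use $(H-n)_+^2\ge H^2-2nH$. The terms involving $n$ cancel, leaving $\E[H^2]/(4\,\E[H])$.
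\end{proof}

\subsection{Proofs of Theorem~\ref{thm:loglog} and Proposition~\ref{prop:examples}}
We first show that a seller with low regret must separate the types quickly, and with few rejections.

\begin{lemma}\label{lem:pool}
Let $R\ge1$. Suppose that, against some algorithm, every valuation has a best response with regret at most $R$. Then there is a multiset of at least $T/2$ strings in $\{0,1\}^T$ with the following properties.
\begin{enumerate}
\item Each string has at most $4R$ zeros.
\item For each $t\in[T]$, at most $5T\sqrt{R/L(t)}$ of the strings share any given prefix of length $t-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V=\{\frac12+\frac i{2T}:i\in[T]\}$. Fix such a best response for each $v\in V$, and run them all against the same seed. Write $a_t(v)$, $p_t(v)$ and $U_t(v)$ for the resulting decisions, prices and continuation utilities. For $u<v$ in $V$, let $I_s(u,v)$ indicate that $u$ and $v$ make the same decisions in rounds $1,\ldots,s-1$. Either type can compute $I_s(u,v)$ before round $s$, by applying the other's strategy to his own history.

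Consider two deviations in round $s$. Type $v$ can switch to the strategy of $u$ if $I_s(u,v)=1$, and quit otherwise. Type $u$ can quit if $I_s(u,v)=1$, and continue otherwise. Neither is profitable, so
\[
U_s(v)\ge\E\Big[I_s(u,v)\sum_{r\ge s}\gamma(r)a_r(u)(v-p_r(u))\Big],\qquad
\E\Big[I_s(u,v)\sum_{r\ge s}\gamma(r)a_r(u)(u-p_r(u))\Big]\ge0.
\]
Hence $U_s(v)\ge(v-u)\,\E[I_s(u,v)\sum_{r\ge s}\gamma(r)a_r(u)]$. Sum this over the fewer than $T$ types $u<v$, divide by $T$, and then sum over $v$. Since $U_s(v)\ge0$, we get
\[
\sum_{v\in V}U_s(v)\ge\sum_{u\in V}\E\Big[G_s(u)\sum_{r\ge s}\gamma(r)a_r(u)\Big],\qquad\text{where } G_s(u)=\frac1T\sum_{v\in V,\,v>u}(v-u)I_s(u,v).
\]
By Lemma~\ref{lem:decomp}, the non-negative random variables
\[
Y(u)=\frac12\sum_r(1-a_r(u))+\sum_sc_sG_s(u)\sum_{r\ge s}\gamma(r)a_r(u)
\]
therefore satisfy $\E[\frac1T\sum_uY(u)]\le R$. Fix a seed for which $\frac1T\sum_uY(u)\le R$. Call $u$ \emph{good} if $Y(u)\le2R$. At least $T/2$ types are good, and we take their decision strings. Each has at most $4R$ zeros.

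The second property is trivial when $L(t)<8R$, so assume $L(t)\ge8R$. The sequence $G_s(u)$ is non-increasing in $s$, and $\sum_{s\le j}c_s=1/\gamma(j)$. Keeping only the terms $s\le t$ in $Y(u)$, every good $u$ satisfies
\[
2R\ge G_t(u)\sum_ra_r(u)\frac{\gamma(r)}{\gamma(\min\{r,t\})}\ge G_t(u)\,(L(t)-4R)\ge G_t(u)\,\frac{L(t)}2.
\]
Suppose $j$ good types share a prefix of length $t-1$. The smallest of them has $G_t(u)\ge j(j-1)/(4T^2)$. So $j\le1+4T\sqrt{R/L(t)}\le5T\sqrt{R/L(t)}$, where the last step uses $L(t)\le T$ and $R\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}]
Let $R_0$ be the worst-case regret of an algorithm, and let $R=\max\{R_0,1\}$. Theorem~\ref{thm:duration} gives $R_0\ge1/4$, so $R\le4R_0$. Take the strings of Lemma~\ref{lem:pool}, and set $b=200R$ and $\theta_j=b^{-4^j}$.

We claim that whenever $b^{4^j}\le T$, some prefix with $j$ zeros is shared by at least $\theta_jT$ strings. For $j=0$, take the empty prefix. Suppose the claim holds for $j$ with a prefix of length $\ell$, and that $b^{4^{j+1}}\le T$. Let $t=\lceil100R/\theta_j^2\rceil\le b/\theta_j^2\le\theta_j^{-4}\le T$. Since $L(t)\ge t$, at most $\theta_jT/2$ strings share any prefix of length $t-1$. It follows that $\ell<t-1$, and that at least $\theta_jT/2$ of the strings extending our prefix have a zero in positions $\ell+1,\ldots,t-1$. Group them by the position of the first such zero. Some group has size at least
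\[
\frac{\theta_jT}{2(t-1)}\ge\frac{\theta_j^3T}{b}\ge\theta_j^4T=\theta_{j+1}T.
\]
Its members share a prefix with $j+1$ zeros, which proves the claim.

No string has more than $4R$ zeros, so $T<b^{4^{4R+1}}$. Therefore
\[
\log_2\log_2T<8R+2+\log_2\log_2(200R)\le13R\le52R_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
The bounds on $D$ follow from $\Tg\ge1$, $\sum_tt2^{1-t}\le4$ and $\sum_{t\le T}t/T^2\le1$. If $L(t)=T$, the strings of Lemma~\ref{lem:pool} have at least $\frac1{10}\sqrt{T/R}$ distinct prefixes of length $t-1$.

(a) Let $\ell=\lceil2\log_2T\rceil$, so that $L(\ell+1)=T$. Suppose some algorithm has regret at most $R=\ell/200$, which is at least $1$ for large $T$. The binary entropy of $1/50$ is below $1/6$. So there are at most $2^{\ell/6}\le2T^{1/3}$ strings of length $\ell$ with at most $4R=\ell/50$ zeros. For large $T$ this is less than $\frac1{10}\sqrt{T/R}$, a contradiction.

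(b) Here $L(2)=T$, and there are only two prefixes of length one. So every regret bound $R\ge1$ satisfies $R\ge T/400$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper} and Related Corollaries}
\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
The function $\Phi$ is convex and piecewise linear on $\R$, with $\Phi(0)=0$. Its right derivative is $F(x)=\Pr_{S\sim\mu}(q(S)\le x)\in[0,1]$. Since $\rho/\gamma(t)\le1/T^2\le\varepsilon$, all prices lie in $[0,1]$.

If $v<\varepsilon$, the regret is at most $1$. Otherwise let $u=(v-\varepsilon)/(1-\varepsilon)\in[0,1]$, so that
\begin{equation}\label{eq:margin}
v-p_t=(1-\varepsilon)\Big(u-\frac{\Phi(Z_{t-1}+\gamma(t))-\Phi(Z_{t-1})}{\gamma(t)}+\frac{\rho}{\gamma(t)}\Big).
\end{equation}
The algorithm is deterministic, so a strategy amounts to a set $S$ of rejected rounds. Multiply~\eqref{eq:margin} by $\gamma(t)$ and sum over $t\notin S$. The utility of $S$ telescopes to
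\[
(1-\varepsilon)\big(f(q(S))+\rho(T-|S|)\big),\qquad\text{where }f(x)=ux-\Phi(x).
\]
The concave function $f$ has slope $u\ge0$ to the left of all its kinks, and slope $u-1\le0$ to the right of them. So its maximum $f^\star$ over $\R$ is attained at $q(S_0)$ for some $S_0$ in the support of $\mu$.

Let $S$ be any best response, and let $x=q(S)$. Comparing $S$ with $S_0$ gives $f(x)-\rho|S|\ge f^\star-\rho m$. Hence $|S|\le m$ and $f^\star-f(x)\le\rho m$. The latter implies
\[
\rho m\ge f(x+\gamma(T))-f(x)\ge\gamma(T)\big(u-F(x+\gamma(T))\big),
\]
and so $u\le F(x+\gamma(T))+m/T^2$.

Now consider a round $t\notin S$. The difference quotient in~\eqref{eq:margin} is at least $F(Z_{t-1})$, and $0\le x-Z_{t-1}\le\Gamma(t)$. Therefore
\[
v-p_t\le F(x+\gamma(T))-F(Z_{t-1})+\frac{m+1}{T^2}\le Q_\mu\big(\Gamma(t)+\gamma(T)\big)+\frac2T.
\]
Each of the at most $m$ rejected rounds contributes at most $1$ to the regret. Summing over all rounds completes the proof.
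\end{proof}

\subsection{Choice of the Distribution}
\begin{lemma}\label{lem:greedy}
Let $1\le t_0\le N\le T$, and suppose $\gamma(t+1)\ge\gamma(t)/2$ for $t_0\le t<T$. Let $B=\Gamma(t_0)-\Gamma(N+1)$. Then, for a suitable $\mu$, Algorithm~\ref{alg:tariff} has regret at most
\[
N+J+4+\frac{\Tg}{B}(D+2),
\]
where $J=1+\log_2T$. If $t^\kappa\gamma(t)$ is non-decreasing for some $\kappa\ge1$, the bound also holds with $J=4\kappa+1+\kappa\log_2\log_2T$.
\end{lemma}
\begin{proof}
For $y\in[0,B]$, build a set $S(y)$ as follows. Start with the remainder $r=y$, and scan $t=t_0,\ldots,T$. If $r\le B/T$, halt. Otherwise, if $\gamma(t)\le r$, select $t$ and subtract $\gamma(t)$ from $r$. Call a selected round \emph{early} if all rounds scanned before it were selected, and \emph{late} otherwise.

\emph{Accuracy.} From the first unselected round onwards, the remainder after processing round $t$ is less than $\gamma(t)$. This is clear if $t$ is not selected. If $t$ is a late round, then by induction the remainder after it satisfies
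\begin{equation}\label{eq:remainder}
r<\gamma(t-1)-\gamma(t)\le\gamma(t).
\end{equation}
If every round from $t_0$ to $T$ is selected, then $y=\Gamma(t_0)$ and the final remainder is zero. So in all cases,
\begin{equation}\label{eq:accuracy}
0\le y-w(S(y))\le\gamma(T)+B/T.
\end{equation}

\emph{Size.} The early rounds form an interval that starts at $t_0$ and has weight at most $B$. So there are at most $N$ of them. Before a late round $t$ we have $r<\gamma(t-1)\le2\gamma(t)$, so selecting $t$ at least halves the remainder. By the halting rule, there are at most $1+\log_2T$ late rounds.

Now suppose $t^\kappa\gamma(t)$ is non-decreasing. For $t\ge2\kappa$ we have
\begin{equation}\label{eq:smooth}
\gamma(t)\ge(1-1/t)^\kappa\gamma(t-1)\ge(1-\kappa/t)\gamma(t-1)\ge\gamma(t-1)/2,
\end{equation}
and hence $\gamma(t-1)-\gamma(t)\le2\kappa\gamma(t)/t$. Let $t_1<t_2<\cdots$ be the late rounds that are at least $4\kappa$. There are fewer than $4\kappa$ other late rounds. By~\eqref{eq:remainder},
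\[
(t_j/t_{j+1})^\kappa\gamma(t_j)\le\gamma(t_{j+1})<2\kappa\gamma(t_j)/t_j.
\]
So $z_j=\log_2(t_j/(2\kappa))$ satisfies $z_{j+1}\ge(1+1/\kappa)z_j\ge2^{1/\kappa}z_j$. Since $1\le z_j\le\log_2T$, we get $j\le1+\kappa\log_2\log_2T$. In both cases, $|S(y)|\le N+J$.

\emph{Regret.} Let $\mu$ be the law of $S(y)$ for $y$ uniform on $\{B/T,2B/T,\ldots,B\}$. By~\eqref{eq:accuracy}, confining $w(S(y))$ to an interval of length $\lambda$ confines $y$ to an interval of length $\lambda+\gamma(T)+B/T$. Hence $Q_\mu(\lambda)\le(\lambda+\gamma(T))/B+2/T$. Using~\eqref{eq:moments} and $T\gamma(T)\le\Tg$,
\[
\sum_tQ_\mu\big(\Gamma(t)+\gamma(T)\big)\le\frac{\Tg D+2T\gamma(T)}B+2\le\frac{\Tg}B(D+2)+2.
\]
The claim follows from Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:general}}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:duration} and $D\ge1$. For the upper bound, apply Lemma~\ref{lem:greedy} with $t_0=1$ and $N=\min\{T,\lfloor2D\rfloor\}$. By~\eqref{eq:moments}, $B\ge\Tg/2$. So the regret is at most $2D+(1+\log_2T)+4+2(D+2)$.
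\end{proof}

\subsection{Proof of Corollary~\ref{cor:heavy}}
\begin{proof}
The lower bound combines Theorems~\ref{thm:duration} and~\ref{thm:loglog}. For the upper bound, let $t_0=\lceil2\kappa\rceil$. We may assume $T\ge t_0$, since regret never exceeds $T$. By~\eqref{eq:smooth}, $\gamma(t+1)\ge\gamma(t)/2$ for $t\ge t_0$.

We have $\Gamma(t_0)\ge\gamma(t_0)\ge t_0^{-\kappa}$ and $\Tg\le t_0+\Gamma(t_0)$. Hence $\Gamma(t_0)\ge\alpha\Tg$ for $\alpha=1/(1+t_0^{\kappa+1})$. Let $N=\min\{T,\lfloor2D/\alpha\rfloor\}$. By~\eqref{eq:moments}, $\Gamma(N+1)\le\alpha\Tg/2$. So $N\ge t_0$ and $B\ge\alpha\Tg/2$. Lemma~\ref{lem:greedy} now bounds the regret by
\[
4(D+1)/\alpha+4\kappa+5+\kappa\log_2\log_2T.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:poly}}
\begin{proof}
Let $\kappa=\max\{1,p\}\max\{1,k\}$. For real $t\ge1$, the logarithmic derivative of $t^\kappa\gamma(t)$ is $\kappa/t-pk/(1+k(t-1))\ge0$. So Corollary~\ref{cor:heavy} applies. Moreover,
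\[
D=\Theta\Big(\sum_{t\le T}t^{1-p}\Big/\sum_{t\le T}t^{-p}\Big).
\]
This has order $T$, $T/\log T$, $T^{2-p}$, $\log T$ and $1$ in the five cases, which gives the stated rates.

Now suppose $1\le p\le2$ and $(1+k)^p\le2$. Then $\gamma(t)/\gamma(t+1)\le2$ for all $t$, so we may take $t_0=1$ in Lemma~\ref{lem:greedy}. Choose $N=\lceil T/\ln^2T\rceil$ if $p=1$, and $N=\lceil\sqrt D\rceil$ if $p>1$. In both cases $N=o(D)$, $\Gamma(N+1)=o(\Tg)$ and $J=O(\log\log T)=o(D)$. Hence $\reg^\star(T)\le(1+o(1))D$.

For the matching lower bound, fix $\eta\in(0,1)$ in Theorem~\ref{thm:duration}. If $n\ge D/\eta$, the expression being minimized is at least $D$. If $n<D/\eta$, then $H-n\ge(1-\eta)H$ whenever $H\ge D/\eta^2$, and so
\[
\E[(H-n)_+^2]\ge(1-\eta)^2\Big(\E[H^2]-\sum_{t\le D/\eta^2}(2t-1)\gamma(t)\Big).
\]
For $p<2$, the last sum is $O(D^{2-p})$, while $D=o(T)$ and $\E[H^2]=\Theta(T^{2-p})$. For $p=2$, it is $O(\log\log T)$, while $\E[H^2]=\Theta(\log T)$. In both cases it is $o(\E[H^2])$. By~\eqref{eq:moments}, $\reg^\star(T)\ge((1-\eta)^3-o(1))D$, and $\eta$ was arbitrary. Finally, $D=(1+o(1))T/\ln T$ when $\gamma(t)=1/t$.
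\end{proof}

\section{Proof of Theorem~\ref{thm:learnable}}
\begin{proof}
Here $\Tg$, $\Gamma$ and $D$ refer to the first $T$ terms of the sequence. Clearly (iii) implies (ii). By Theorem~\ref{thm:duration}, (ii) implies $D=o(T)$. Since $D\ge T^2\gamma(T)/(2\Tg)$, this gives (i).

Now assume (i). Then
\[
\frac DT\le\frac1T\sum_{t\le T}\frac{t\gamma(t)}{\sum_{s\le t}\gamma(s)}\longrightarrow0.
\]
Fix an integer $K\ge2$, and let $M=K^4$ and $N=\lceil T/K\rceil$. Take $T$ large enough that $M\le N<T$. By~\eqref{eq:moments}, $\Gamma(N+1)=o(\Tg)$.

\emph{Algorithm.} In rounds $t\le N$, the seller posts independent uniform prices from the grid $\{1/K,2/K,\ldots,1\}$. With $\omega_t=\min\{\gamma(t),\gamma(M)\}$ and $W=\sum_{t\le N}\omega_t$, she estimates the demand $d(z)=\Pr(v_1\ge z)$ at each grid point by
\[
\hat d(z)=\frac KW\sum_{t\le N}\omega_ta_t\one\{p_t=z\}.
\]
She picks a grid point $\hat z$ maximizing $z\hat d(z)$, and posts $(\hat z-2/K)_+$ in all remaining rounds. Note that $W\ge M\gamma(M)$ and $W\ge\gamma(M)(\Tg-\Gamma(N+1))$.

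\emph{Manipulation.} Fix a best response. Call a round $t\le N$ a \emph{lie} if $a_t\ne\one\{v_t\ge p_t\}$ and $|v_t-p_t|\ge1/K$. The first $N$ prices do not depend on the buyer's decisions. Relative to truthful play, he therefore gains nothing in any of those rounds, and loses at least $\gamma(t)/K$ for each lie. He gains at most $\Gamma(N+1)$ afterwards. So $\Lambda=\frac KW\sum_{t\le N}\omega_t\one\{t\text{ is a lie}\}$ satisfies
\[
\E[\Lambda]\le\frac{K^2\,\Gamma(N+1)}W=o(1),
\]
uniformly over the distribution of valuations.

\emph{Estimation.} For each grid point $z$ and each sign, consider
\[
\frac KW\sum_{t\le N}\omega_t\one\{p_t=z,\ v_t\ge z\pm1/K\}.
\]
This is a sum of independent terms, with mean $d(z\pm1/K)$ and variance at most $K\sum_t\omega_t^2/W^2\le K\gamma(M)/W\le K/M$. Let $\xi$ be the largest absolute deviation of these $2K$ sums from their means. Then $\E[\xi]\le\sqrt{2K^2/M}=\sqrt2/K$. In a round that is not a lie, $\one\{v_t\ge p_t+1/K\}\le a_t\le\one\{v_t\ge p_t-1/K\}$. So for every grid point $z$,
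\begin{equation}\label{eq:demand}
d(z+1/K)-\xi-\Lambda\le\hat d(z)\le d(z-1/K)+\xi+\Lambda.
\end{equation}

\emph{Revenue.} After round $N$ the price is fixed, so a best response almost surely accepts whenever $v_t$ exceeds it. Given the first $N$ rounds, the expected revenue in each later round is at least
\[
(\hat z-2/K)_+\,d(\hat z-1/K)\ge\hat z\hat d(\hat z)-\xi-\Lambda-2/K.
\]
For any $z^\star\in[2/K,1]$, there is a grid point $z\in[z^\star-2/K,z^\star-1/K]$. By~\eqref{eq:demand},
\[
\hat z\hat d(\hat z)\ge z\hat d(z)\ge z^\star d(z^\star)-\xi-\Lambda-2/K.
\]
The outer inequality also holds for $z^\star<2/K$, where its right side is negative. The regret is therefore at most
\[
N+T\big(4/K+2\,\E[\xi]+2\,\E[\Lambda]\big)\le T\big(8/K+o(1)\big).
\]
Since $K$ was arbitrary, (iii) follows.
\end{proof}

\end{document}
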